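\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\sP}{\mathsf P}
\newcommand{\sT}{\mathsf T}
\newcommand{\df}{d_{\mathrm{form}}}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Precision Threshold for Locating a Swarm\\
from Persistence Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many digits of a persistence diagram are needed to locate the agents
of a swarm? We consider $n$ independent points on the unit sphere, drawn
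from a known generic density and moving under complete consensus. They are
observed through $k$ unlabeled zero-dimensional diagrams, each with error
$n^{-\gamma}$. For $k\ge3$ we prove an all-or-nothing transition at
\[
 \gamma_k=\frac{3(k-1)}{2(k-2)}.
\]
For $\gamma>\gamma_k$, all but $o(n)$ agents can be located, up to one
rotation, within $n^{1-\gamma}\log n$, far below their spacing $n^{-1/2}$.
For $\gamma<\gamma_k$, no estimator locates a positive fraction of them
within $n^{-1/2-\alpha}$, for any $\alpha>0$. Three snapshots therefore
need $(3+o(1))\log_{10}n$ digits per death time. Two snapshots, which are
known to suffice for local recovery at short delays, fail even with
$o(n\log n)$ digits. Both halves of the transition follow from one volume
estimate for the ways to attach a vertex consistently with the data.
The recovery result concerns information; its estimator is not efficient.
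\end{abstract}

\section{Introduction}
A zero-dimensional persistence diagram keeps only the unordered edge
lengths of a minimum spanning tree (MST). Bailey \cite{bailey} showed that
motion can restore the discarded geometry. For points
$p_1,\dots,p_n\in\Sph$ obeying
\begin{equation}\label{eq:flow}
 \dot p_i=S-(p_i\cdot S)p_i,\qquad S=\sum_jp_j,
\end{equation}
two diagrams at nearby times determine a generic formation among its
neighbors, with a Lipschitz inverse. On the neighborhoods in that theorem,
the tree and the order of its edges are fixed. Bailey notes that the bounds
do not find the neighborhood from noisy data.

We ask how accurate the diagrams must be when no such neighborhood is
supplied, and how this accuracy trades against the number of snapshots.
For large random swarms the answer has an exact exponent, and it separates
two snapshots sharply from three.

\subsection{The missing correspondence between snapshots}\label{sec:count}
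An observer of $k$ diagrams is not told which deaths belong to the same
edge. The following informal count predicts the cost of finding out.
Neighboring agents are about $r=n^{-1/2}$ apart, so an error $\eps$ in a
death is an error of order $\eta=\eps/r$ in its logarithm. Suppose one
agent has been found and we look for a neighbor. As the candidate moves,
the $k$ logarithmic lengths of the new edge sweep out a surface in $\R^k$.
This surface has area of order $r$, because the flow stretches all edges
near one agent by the same factor up to $1+O(r)$. The diagrams offer about
$n^k$ tuples of deaths. The number lying within $\eta$ of the surface by
accident should thus be of order
\begin{equation}\label{eq:R}
 R=n^kr\,\eta^{k-2}.
\end{equation}
For $k\ge3$ and $\eps=n^{-\gamma}$ this equals
$n^{(k-2)(\gamma_k-\gamma)}$. For $k=2$ it equals $n^{3/2}$ at every
precision.

We prove that $R=1$ marks the true threshold exponent. The count leaves
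out several things that a proof must handle. Deaths of the same edge are
strongly correlated, the tree changes between snapshots, the stretching
depends on the unknown formation, and no first agent is given.

\subsection{The random model and the main results}
The initial positions are independent with a continuous positive density
$\rho$ with respect to area. Since $S$ has order $n$, we observe at times
$t_a=s_a/n$, where $0=s_1<\dots<s_k$ are fixed. The observer knows $\rho$
and the times. We impose two general-position conditions, (A1) and (A2) in
Section~\ref{sec:regular}. They hold for almost all times if $\rho$ is real
analytic, has no reflection symmetry, and has a nonzero mean that is not
an eigenvector of its second-moment matrix.

There are three results.
\begin{enumerate}
\item \textbf{An estimate for false extensions.}
Theorem~\ref{thm:extension} makes the count \eqref{eq:R} a rigorous upper
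bound, with a small error term, for every way in which the edges supplying
the $k$ deaths can coincide or share vertices.

\item \textbf{Failure below the threshold.}
Round the deaths to multiples of $n^{-\gamma}$, with $\gamma<\gamma_k$.
By Theorem~\ref{thm:nothing}, every estimator locates only $o(n)$ agents
within $n^{-1/2-\alpha}$. For comparison, a fixed $n$-point net comes within
$O(n^{-1/2})$ of every agent without using any data. For $k=2$ the failure
persists at every precision $\exp(-o(n\log n))$. Consequently the
two-snapshot inverse Lipschitz constant is at least $n^{cn}$ on sets of
formations whose probability is bounded below (Corollary~\ref{cor:lip}).

\item \textbf{Recovery above the threshold.}
For $k\ge3$ and $\gamma>\gamma_k$, Theorem~\ref{thm:all} and
Corollary~\ref{cor:estimator} locate all but $o(n)$ agents within
$n^{1-\gamma}\log n$. The diagrams may be perturbed adversarially by
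$n^{-\gamma}$ in bottleneck distance.
\end{enumerate}
The critical errors for three, four and five snapshots are $n^{-3}$,
$n^{-9/4}$ and $n^{-2}$. No fixed number of snapshots tolerates
error $n^{-3/2}$.

\subsection{Relation to prior work}
The closest result is the local theorem of \cite{bailey}, from which we
take the flow and the observation. Beers, Harrington, Leygonie, Lim and
Theran \cite{beers} relate the fibers of static point-cloud persistence to
rigidity. Pineda Montoya et al.\ \cite{pineda} recover a diffusing signal on
a fixed complex from finitely many diagrams. We know of no earlier sharp
precision threshold for recovering a point cloud from persistence.

Reconstruction from unlabeled lengths is studied in rigidity theory.
Gortler, Theran and Thurston \cite{gtt} treat exact lengths of generically
globally rigid graphs. Connelly, Gortler and Theran \cite{cgt} show that
$m^2$ bits per length suffice for a random configuration on the line,
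measured along a $3$-connected graph with $m$ edges. Here each measured
graph is a tree, and the constraints come from comparing different times.
Grouping unlabeled measurements by geometric consistency also underlies
echo sorting \cite{echo}.

Several tools are borrowed. The flow \eqref{eq:flow} is known to act by
M\"obius transformations \cite{mms,tanaka,lms}. The Poisson limit of the
Euclidean MST is due to Aldous and Steele \cite{as}, and we use Alexander's
description of its planar topology \cite{alex95,alex96}. Counting false
branches, and counting channel outputs for a strong converse, are classical
in coding theory \cite{gallager}. The term all-or-nothing follows
\cite{rxz}. What we add is the extension estimate, the resulting exponent,
and the passage from matched deaths to positions.

\subsection{Scope and organization}
All statements concern $n\to\infty$ with $k$, $\rho$ and the $s_a$ fixed.
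Section~\ref{sec:setting} describes the geometry and its local limit.
Section~\ref{sec:extension} proves the extension estimate, and
Sections~\ref{sec:nothing} and~\ref{sec:all} prove the two halves of the
transition. Section~\ref{sec:discussion} lists the limitations.

\section{Conformal geometry and spanning trees}\label{sec:setting}
Put $r=n^{-1/2}$. Distances $|y-z|$ are chordal, and $|e|$ is the distance
between the points of a pair $e$. We identify agents with their initial
positions. An event holds \emph{with high probability} if its probability
tends to one. Constants may depend on every fixed parameter, but not
on $n$.

Let $T_a$ be the MST at time $t_a$, which is almost surely unique. As in
\cite{bailey}, the $a$th diagram has a point $(0,d)$ for each edge of $T_a$,
where $d$ is half its geodesic length at that time. Matching this point to
the diagonal costs $d/2$. Write $\Delta(p,p')$ for the largest of the $k$
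bottleneck distances between the diagrams of $p$ and $p'$.

In a spherical triangle, the side opposite an angle less than $\pi/3$ is
shorter than the longer of the other two, by comparison with the plane.
Hence every $T_a$ has maximum degree at most $6$.

\subsection{The flow as a change of metric}
For $v=(v_1,\dots,v_k)\in(\R^3)^k$ with $v_1=0$, define
\begin{gather*}
 \lambda_a^v(y)=\sqrt{1+|v_a|^2}+v_a\cdot y,\qquad
 \beta_a^v=-\tfrac12\log\lambda_a^v,\\
 L_a^v(y,z)=\log|y-z|+\beta_a^v(y)+\beta_a^v(z).
\end{gather*}

\begin{lemma}[M\"obius reduction]\label{lem:mobius}
There is a rotation-equivariant parameter $v=v(p)$ such that
\[
 \log|p_i(t_a)-p_j(t_a)|=L_a^v(p_i,p_j).
\]
Moving one agent changes $v$ by $O(1/n)$. Moreover
$\mathbb E|v-\bar v|=O(r)$, where $\bar v$ depends only on $\rho$ and
the $s_a$.
\end{lemma}
\begin{proof}
For a probability measure $\nu$ on $\Sph$, solve in the Lorentz group
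\[
 \Lambda_0=I,\quad
 \Lambda_s'=\begin{pmatrix}0&\mu_s^{\mathsf T}\\ \mu_s&0\end{pmatrix}\Lambda_s,
 \quad \mu_s=\int g_s\,d\nu,\quad
 \Lambda_s\binom1y=\lambda_s(y)\binom1{g_sy}.
\]
The last equation defines $\lambda_s$ and $g_s$. Since $|\mu_s|\le1$, the
solution on $[0,s_k]$ stays in a compact set independent of $\nu$.
Differentiation gives
\begin{equation}\label{eq:lambda}
 \lambda_s'=\lambda_s\,\mu_s\cdot g_s,\qquad
 g_s'=\mu_s-(\mu_s\cdot g_s)g_s.
\end{equation}
If $\nu$ is the empirical measure, then $g_{nt}p_i$ solves \eqref{eq:flow}.
The first row of $\Lambda_{s_a}$ has the form $(\sqrt{1+|v_a|^2},v_a)$,
which defines $v$. Lorentz invariance gives
$|g_sy-g_sz|^2=|y-z|^2/(\lambda_s(y)\lambda_s(z))$, as required.

Define $\bar v$ by taking $\nu=\rho$. For two measures, Gronwall's
inequality gives
\[
 \|\Lambda_s^{\nu'}-\Lambda_s^{\nu}\|
 \le C\int_0^{s_k}\Big|\int g_u^\nu\,d(\nu'-\nu)\Big|\,du.
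\]
The right side is $O(1/n)$ when one agent is moved. Its expectation is
$O(r)$ when $\nu=\rho$ and $\nu'$ is the empirical measure.
\end{proof}

Thus, with high probability, $v(p)$ belongs to
\[
 \cV=\{v:v_1=0,\ |v-\bar v|\le r\log n\}.
\]
A bar denotes evaluation at $\bar v$. For any $v\in\cV$, the function
$L_a^v$ is the logarithm of chord length after a M\"obius map. Call the
pullback of the round metric by this map the \emph{$a$th metric}. These
metrics are conformal to the round one, with uniformly smooth factors
bounded above and below, and their circles are round circles.
A death $d$ corresponds to $L=\log(2\sin d)$. When $d\asymp r$, an error
$\eps\ll r$ in $d$ is therefore an error $O(\eps/r)$ in $L$.

\subsection{General position and regular pairs}\label{sec:regular}
For $k\ge3$, let $\sigma_v$ be the reflection in the plane spanned by
$v_2,v_3$. We assume the following throughout.
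\begin{itemize}
\item[(A1)] Any $\min(k,3)$ of the affine functions
$\bar\lambda_1,\dots,\bar\lambda_k$ are linearly independent.
\item[(A2)] If $k\ge3$, then $\rho(\bar\sigma y)\ne\rho(y)$ for almost
every $y$.
\end{itemize}
Since $\bar\lambda_1=1$, condition (A1) makes $\sigma_v$ well defined near
$\bar v$. Condition (A2) is used only for recovery.

\begin{proposition}[Genericity of the assumptions]
Let $\mu=\int y\rho$ and $M=\int yy^{\mathsf T}\rho$. Suppose $\rho$ is real
analytic, has no reflection symmetry, and $\mu\times M\mu\ne0$. Then
(A1) and (A2) hold for all $(s_2,\dots,s_k)$ outside a closed null set.
\end{proposition}
\begin{proof}
Take $\nu=\rho$ in \eqref{eq:lambda}. At $s=0$ we find $\lambda=1$,
$\lambda'=\mu\cdot y$ and $\lambda''=|\mu|^2+(\mu-M\mu)\cdot y$. These are
independent, so the analytic curve $s\mapsto\lambda_s$ spans at least three
dimensions. Hence $\lambda_s\wedge\lambda_{s'}\wedge\lambda_{s''}$ is a
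nonzero analytic function, even with $s=0$ fixed. This gives (A1).
Condition (A2) holds because $\rho-\rho\circ\bar\sigma$ is analytic and
nonzero.
\end{proof}

For a set $A$ of two or three time indices, with least element $a_0$, put
\[
 B_A^v=(\beta_a^v-\beta_{a_0}^v)_{a\in A\setminus\{a_0\}}
 \colon\Sph\to\R^{|A|-1}.
\]
By (A1), $\bar B_A$ is nonconstant if $|A|=2$. If $|A|=3$, each fiber lies
on a line and has at most two points. In both cases this analytic map is a
submersion almost everywhere. Let $Z$ be the union over $A$ of the
preimages of its critical values. This set is closed, and it is null by
Sard's theorem.

A pair $(y,z)$ is \emph{$K$-regular} if
\begin{enumerate}
\item $r/K\le|y-z|\le Kr$;
\item both points are at distance at least $1/K$ from $Z$;
\item for $a\ne b$, the vector $z-y$ makes an angle at least $1/K$ with
$\pm\nabla(\bar\beta_a-\bar\beta_b)$, evaluated at either point.
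\end{enumerate}

\subsection{The local limit}
Let $\sP$ be a homogeneous planar Poisson process with the origin added.
Its minimal spanning forest $\sT$ contains $\{u,w\}$ exactly when, in the
graph of pairs shorter than $|u-w|$, the points $u,w$ lie in different
components and at least one of these is finite \cite{as}. We use the
following theorem of Alexander \cite{alex95,alex96}: \emph{almost surely
$\sT$ is connected and has one end}, that is, it has no doubly infinite path.

The \emph{picture} of agent $i$ consists of the point $p_i$, the set $p$
with its trees $T_1,\dots,T_k$, and, if $k\ge3$, the set $\sigma_vp$. The
sets are drawn in normal coordinates at $p_i$ and magnified by $1/r$, using
a fixed frame that is continuous off one point. Convergence of pictures
means that the base points converge, the point sets converge locally, and
the edges at corresponding points eventually agree.

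\begin{lemma}[One limiting tree for all snapshots]\label{lem:limit}
The empirical distribution of the $n$ pictures converges weakly, in
probability, to the law of $(y,\sP,\sT,\dots,\sT,\sP^*)$. Here $y$ has
density $\rho$. Given $y$, the process $\sP$ has intensity $\rho(y)$, and
$\sP^*$ is an independent Poisson process of intensity
$\rho(\bar\sigma y)$.
\end{lemma}
\begin{proof}
For $k=2$, omit the reflected set in what follows. Condition on $p_i=y$
with $\bar\sigma y\ne y$. The discs of radius $r\log^2n$ about $y$ and
$\bar\sigma y$ contain $O(\log^4n)$ agents with high probability. Condition
also on which agents lie in each disc and on the positions of all others.
By Lemma~\ref{lem:mobius} this fixes $v$ up to $o(r)$, and with high
probability $\sigma_vy=\bar\sigma y+O(r\log n)$. The agents inside the discs
remain independent and asymptotically uniform. The two point sets
therefore converge to the stated independent processes.

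On a bounded magnified window, the $a$th metric is a constant multiple of
the Euclidean one up to a factor $1+o(1)$. Each edge of $\sT$ is the unique
shortest pair leaving some finite set. This property survives the
approximation, so the edge eventually belongs to $T_a$. Any other pair of
$\sP$ closes a cycle in the connected graph $\sT$, so it is eventually
absent from $T_a$. To exclude edges of unbounded magnified length at a point
$u$, choose a point of $\sP$ in each of twelve equal sectors at $u$. A long
edge at $u$ would be the longest side of a triangle with one of these
points, and so is not in $T_a$.

This proves convergence in law for one agent. The same argument with four
discs shows that the pictures of two agents are asymptotically
independent. Chebyshev's inequality finishes the proof.
\end{proof}

In the limit, $y\notin Z$ and no edge is parallel to one of the finitely
many gradients, almost surely. Hence the fraction of edges of $T_1$ that
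are $K$-regular and common to all the trees tends to one as $n\to\infty$
and then $K\to\infty$. The single end gives more.

\begin{corollary}[A common fringe]\label{cor:fringe}
For each $\kappa>0$ there is $K$ such that the following holds with high
probability. There are a set $F$ of at least $(1-\kappa)n$ agents and a
parent map $\pi\colon F\to\{1,\dots,n\}$ without cycles such that, for every
$a$, the edges of $T_a$ meeting $F$ are exactly the pairs $\{j,\pi(j)\}$
with $j\in F$. All these pairs are $K$-regular.
\end{corollary}
\begin{proof}
Put $j$ in $F$ if deleting some edge $\{j,\pi(j)\}$ from $T_1$ leaves $j$ in
a component $S_j$ of at most $K$ agents, and the edges meeting $S_j$ are
$K$-regular and the same in all trees. For $n>2K$ the deleted edge is
unique. Also $S_j\subset F$, with $\pi$ pointing toward $j$ on
$S_j\setminus\{j\}$. This gives the required structure. Since $\sT$ has one
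end, the origin almost surely meets the condition, with strict inequalities,
for all large $K$. Lemma~\ref{lem:limit} gives the bound on $|F|$.
\end{proof}

\section{The extension estimate}\label{sec:extension}
Fix $K$, and let $0<\eta\le1/n$ and $v,v'\in\cV$. A tuple
$(e_1,\dots,e_k)$ of pairs of points \emph{fits} $(y,z)$ if $(y,z)$ is
$K$-regular and
\begin{equation}\label{eq:fit}
 |L_a^v(e_a)-L_a^{v'}(y,z)|\le K\eta\qquad(1\le a\le k).
\end{equation}
Thus the candidate edge $(y,z)$ imitates $e_a$ in the $a$th snapshot.
Fitting forces $|e_a|\asymp r$.

A \emph{pattern} is a loopless multigraph with edges $e_1,\dots,e_k$ and no
isolated vertices. Some vertices are \emph{old} and have prescribed positions
on the sphere. The others form the set $W$ of \emph{new} vertices. A
component is \emph{free} if it has no old vertex. For $y\in\Sph$ and a Borel
set $\Omega\subset\Sph$, put
\[
 J=\frac{n^{|W|}}{r\eta^2}\,
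 \vol\bigl\{(z,u)\in\Omega\times(\Sph)^W:
            (e_1,\dots,e_k)\text{ fits }(y,z)\bigr\},
\]
where $u$ gives the positions of the new vertices. The factor $n^{|W|}$
accounts for choosing these vertices among the agents, and $r\eta^2$ is
the area of one candidate position at this tolerance.

\begin{theorem}[Extension estimate]\label{thm:extension}
Let $1/n\le\delta\le1$, let $\Omega$ have diameter $O(\delta r)$, and define
$R$ by \eqref{eq:R}. Uniformly in $y,v,v',\eta,\delta$ and the old positions,
\[
 J\le\begin{cases}
 C,&\text{if no component is free},\\
 C(\delta^2R+\sqrt{n\eta}),&\text{otherwise}.
 \end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Constraints on the candidate.}
Prescribe $j$ of the numbers $L_a^{v'}(y,z)$ up to $K\eta$. We claim that
the $z\in\Omega$ satisfying these constraints, with $(y,z)$ regular, occupy
area at most
\begin{equation}\label{eq:areas}
 C\delta^2r^2\quad(j=0),\qquad
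 C\delta r^2\eta\quad(j=1),\qquad
 Cr\eta^2\quad(j\ge2).
\end{equation}
The first bound is immediate. If time $a$ is constrained, use polar
coordinates $(\ell,\phi)$ about $y$ in the $a$th metric. Then $\ell\asymp r$
lies in an interval of length $O(r\eta)$, and $\Omega$ confines $\phi$ to
measure $O(\delta)$. This gives the second bound.

A constraint at another time $b$ confines
$h=(\beta_b^{v'}-\beta_a^{v'})(z)$ to an interval of length $O(\eta)$. If
$\phi_0$ is the direction of $\nabla(\bar\beta_b-\bar\beta_a)(y)$, then
\[
 \partial_\phi h=c\,\ell\,(\sin(\phi_0-\phi)+o(1)),\qquad c\asymp1.
\]
Regular directions thus lie in two arcs on which $|\partial_\phi h|\ge c'r$.
For each $\ell$, the admissible $\phi$ have measure $O(\eta/r)$. This gives
the third bound.

\emph{Free components.}
Fix a regular pair $(y,z)$ and a free component with $N$ vertices and $q$
edges. Its \emph{weight} is $n^N$ times the volume of the placements that
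satisfy its $q$ constraints in \eqref{eq:fit}. We claim
\begin{equation}\label{eq:weight}
 \text{weight}\le Cn\,\eta^{\min(q,5/2)}.
\end{equation}
Keep a connected set of $\min(q,3)$ edges. Each vertex outside it lies
within $O(r)$ of it and contributes a factor $O(nr^2)=O(1)$. Within the kept
graph, a vertex of degree one lies in an annulus of area $O(r^2\eta)$ about
its neighbor and contributes $O(\eta)$. Remove such vertices one at a time.
What remains is a single vertex, of weight $O(n)$, a double or triple edge,
or a triangle.

Consider a double or triple edge $\{u,w\}$ with time indices $A$.
Subtracting its constraints gives
\begin{equation}\label{eq:multi}
 B_A^v(u)+B_A^v(w)=B_A^{v'}(y)+B_A^{v'}(z)+O(\eta).
\end{equation}
In particular $\bar B_A(u)=\bar B_A(y)+o(1)$. Since $y$ is at distance at
least $1/K$ from $Z$, the point $u$ lies in a fixed compact set on which
$\bar B_A$ is a submersion. Cover this set by finitely many charts with
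smooth frames, and describe $w$ by polar coordinates $(\ell,\phi)$ about $u$
in the $a_0$th metric. The constraint at $a_0$ confines $\ell\asymp r$ to a
fixed interval of length $O(r\eta)$. For fixed $(\ell,\phi)$, the left side
of \eqref{eq:multi} is $2\bar B_A+o(1)$ in $C^1$ as a function of $u$. So
\eqref{eq:multi} confines $u$ to area $O(\eta^{|A|-1})$. The weight is
$O(n^2r^2\eta^{|A|})=O(n\eta^{|A|})$.

In a triangle, the first two vertices contribute $O(n\eta)$. The third lies
within $O(r\eta)$ of each of two round circles. Their radii have order $r$,
and so does the distance between their centers, which are within $O(r^2)$
of the first two vertices. In polar coordinates about one center, the law
of cosines confines $\cos\phi$ to an interval of length $O(\eta)$. Hence
$\phi$ has measure $O(\sqrt\eta)$, and the third vertex contributes
$O(\eta^{3/2})$. This proves \eqref{eq:weight}.

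\emph{Combining the bounds.}
Let $j$ be the number of edges in components that are not free. Integrate
first over the free components, then over $z$ using these $j$ constraints,
and last over the remaining new vertices. Each of the latter lies within
$O(r)$ of an old vertex and contributes $O(1)$. Every free component has
weight at most $Cn\eta\le C$.

If $j\ge2$, then \eqref{eq:areas} gives $J\le C$, and $J\le Cn\eta$ if some
component is free. This covers every pattern with no free component.
If a free component has at least three edges, then
\[
 J\le C\,\frac{r^2\cdot n\eta^{5/2}}{r\eta^2}=C\sqrt{n\eta}.
\]
In the remaining cases $j\le1$, and the product of the free weights is at
most $C(n\eta)^{k-j}$. Since $R=r\eta^{-2}(n\eta)^k$, we get $J\le C\delta^2R$
for $j=0$ and $J\le C\delta R/n\le C\delta^2R$ for $j=1$.
\end{proof}

We use the theorem together with two elementary observations.

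\paragraph{Iteration.}
Consider a sequence of tuples of pairs of agents, of bounded length. There
are boundedly many possibilities for the equalities among its indices. For
each, call an agent old at a given step if it occurred at an earlier one.
For deterministic $v,v'$, an expected sum over $N$ distinct agents is at
most $(n\max\rho)^N$ times an integral over their positions. Integrating
from the last step to the first bounds it by a product of the estimates in
Theorem~\ref{thm:extension}.

\paragraph{Thickening.}
Suppose a tuple fits $(y,z)$, and change $y,v,v'$ by $O(\eta)$. Let $O$ be
the smallest rotation taking $y$ to its new position $\tilde y$. The points
$\tilde z$ with
\[
 |\tilde z-Oz|\le\eta,\qquad
 \bigl||\tilde y-\tilde z|-|y-z|\bigr|\le r\eta
\]
occupy area at least $cr\eta^2$ and lie within $O(\eta)$ of $z$. By the
formula for $L_a^v$, the same tuple fits every such $(\tilde y,\tilde z)$,
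with a larger constant $K$. So one fitted pair produces a definite volume
of fitted pairs, even after the parameters are moved to a net.

\section{Failure below the threshold}\label{sec:nothing}
The \emph{$\eps$-rounded data} are the $k$ multisets of integers
$\lfloor d/\eps\rfloor$, where $d$ runs over the finite deaths of a diagram.

\begin{theorem}[No positive fraction can be located]\label{thm:nothing}
Suppose that either $k\ge3$ and $\eps=n^{-\gamma}$ with $\gamma<\gamma_k$,
or $k=2$ and $\log(1/\eps)=o(n\log n)$. Let $\hat p$ be any set of $n$ points
computed from the $\eps$-rounded data, and fix $\alpha,\theta>0$. With high
probability, for every $Q\in O(3)$, fewer than $\theta n$ agents lie within
$n^{-1/2-\alpha}$ of $Q\hat p$.
\end{theorem}
\begin{proof}
Dividing $\eps$ by an integer only adds information. For $k\ge3$ we may
thus assume $\eps\asymp n^{-\gamma}$, with $\gamma$ so close to $\gamma_k$
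that $\gamma>3/2$ and $R\le n$. For $k=2$ we may assume
$\eps\le n^{-5/2}$. Here $\eta=\eps/r$. Put
\[
 \delta=R^{-1/2},\qquad
 \eta_0=\begin{cases}\eta,&k\ge3,\\ n^{-2},&k=2.\end{cases}
\]
Replacing $\eta$ by $\eta_0$ does not change $R$. We have
$1/n\le\delta\le n^{-c}$ and $\eta\le\eta_0\le\min(1/n,\delta r)$. Decrease
$\alpha$ and $\theta$ so that $\alpha\le1/2$, $\delta\le n^{-\alpha}$ and
$\theta\le1$. Set $\kappa=\alpha\theta/(3k+3)$.

\emph{Step 1: a small cell contains few candidates.}
For each $K$, the following holds with high probability. For all $y$, all
$v,v'\in\cV$, and all $\Omega$ of diameter at most $\delta r$,
\begin{equation}\label{eq:list}
 \operatorname{area}\{z\in\Omega:\text{some tuple of pairs of agents fits }
 (y,z)\}\le n^\kappa r\eta^2.
\end{equation}
To see this, fix $y,v,v'$ and a disc of radius $O(\delta r)$. For each tuple,
take the area of the $z$ in the disc for which it fits $(y,z)$ at tolerance
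$\eta_0$. Let $Y$ be the sum of these areas divided by $r\eta_0^2$. Since
$\delta^2R=1$, every bound in Theorem~\ref{thm:extension} is $O(1)$.
Iteration gives $\mathbb EY^q\le C_q$ for every fixed integer $q\ge1$.

Take $\eta_0$-nets for $y,v,v'$ and the center of the disc. They have
polynomial size, so Markov's inequality with large $q$ gives
$Y\le n^{\kappa/2}$ on all of them with high probability. Apply this with a
larger $K$. By thickening, for arbitrary $y,v,v',\Omega$, at most
$Cn^{\kappa/2}$ tuples fit some $(y,z)$ with $z\in\Omega$. At tolerance
$\eta$ each accounts for area $O(r\eta^2)$, by \eqref{eq:areas}. This proves
\eqref{eq:list}.

Choose $K$ from Corollary~\ref{cor:fringe}. Let $\mathcal E$ be the event
that its conclusion holds, that $v(p)\in\cV$, that every disc of radius
$(K+2)r$ contains at most $n^\kappa$ agents, and that \eqref{eq:list} holds
with a sufficiently large constant in place of $K$. This event has high
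probability. Call an outcome a \emph{success} if $\mathcal E$ holds and some
$Q$ locates $\theta n$ agents. We bound the probability of success.

\emph{Step 2: counting the possible data.}
Fix the fringe $F$, and fix a point $v^*$ of an $\eps^2$-net of $\cV$ that is
to approximate $v(p)$. There are $n^{o(n)}$ choices, over which we sum at
the end. Put $N=|F|$ and condition on the positions outside $F$. As $F$ is
now a fixed set of indices, its agents remain independent with
density $\rho$.

At each time, the $N$ edges meeting $F$ have deaths $O(r)$. Their rounded
values form a multiset from an alphabet of size $O(1/\eta)$. Since
$n/2\le N\le1/\eta$, there are at most $(C/(n\eta))^N$ such multisets. The
other edges number at most $k\kappa n$ over all times, and both their
endpoints have known positions. Given $v^*$, each has $O(n^2)$ possible
rounded values. The number of data sets compatible with success is
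therefore at most
\begin{equation}\label{eq:outputs}
 (C/(n\eta))^{kN}\,n^{3k\kappa n}.
\end{equation}

\emph{Step 3: success with given data.}
Fix one data set $D$, and with it $\hat p$. Partition the sphere into cells
of diameter at most $\delta r$ and area at least $c\delta^2r^2$. First reveal
the cell of each agent in $F$. Success requires the cells of at least
$\theta n/2$ of these agents to lie within $3n^{-\alpha}r$ of $Q\hat p$, for
some $Q$ in a $(1/n)$-net of $O(3)$. That neighborhood has $\rho$-measure
$O(n^{-2\alpha})$. The requirement thus has probability at most
\begin{equation}\label{eq:cells}
 n^{O(1)}2^n(Cn^{-2\alpha})^{\theta n/2}=n^{-\alpha\theta n+o(n)}.
\end{equation}

Given the cells, $\mathcal E$ leaves at most $n^\kappa$ possible parents for
each agent, hence at most $n^{\kappa n}$ maps $\pi$. Fix one, and reveal the
exact positions with parents before children. Let $U_j$ be the set of $z$
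in the cell of $j$ such that $(p_{\pi(j)},z)$ is $K$-regular and each of its
$k$ deaths, computed with $v^*$, is within $2\eps$ of a rounded death in the
corresponding diagram of $D$. This set is known before $p_j$ is revealed.

Success with data $D$ implies $p_j\in U_j$. It also implies
$\operatorname{area}U_j\le n^\kappa r\eta^2$, by \eqref{eq:list} with
$v=v(p)$ and $v'=v^*$. The conditional probability that both hold is at most
\[
 C\,\frac{n^\kappa r\eta^2}{\delta^2r^2}=Cn^\kappa(n\eta)^k.
\]
Multiply over $j\in F$, and then by \eqref{eq:outputs}, \eqref{eq:cells} and
the numbers of choices of $\pi$, $F$ and $v^*$. The powers of $n\eta$ cancel
exactly. The probability of success is at most
\[
 n^{((3k+2)\kappa-\alpha\theta+o(1))n}=n^{-(\kappa+o(1))n}.\qedhere
\]
\end{proof}

Let $\df$ be the formation metric of \cite{bailey}: the largest geodesic
displacement of an agent, minimized over rotations and relabelings.

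\begin{corollary}[Global conditioning of two snapshots]\label{cor:lip}
Let $k=2$, and let $\mathcal H_n$ be sets of formations with probability
bounded below. If $\df(p,p')\le K_n\Delta(p,p')$ on $\mathcal H_n$, then
$K_n\ge n^{cn}$ for some $c>0$ and all large $n$.
\end{corollary}
\begin{proof}
We may assume $K_n\ge1$. If the conclusion fails, then
$\log K_n=o(n\log n)$ along a subsequence. Take $\eps=1/(nK_n)$, and let
$\hat p$ be a member of $\mathcal H_n$ with the observed rounded data, when
one exists. For $p\in\mathcal H_n$ we get $\df(p,\hat p)\le1/n$. This
contradicts Theorem~\ref{thm:nothing}.
\end{proof}

\section{Recovery above the threshold}\label{sec:all}
In this section $k\ge3$, $\gamma>\gamma_k$, $\eps=n^{-\gamma}$ and
$\eta=\eps/r$. Then $R+\sqrt{n\eta}\le2n^{-b}$ for some $b=b(k,\gamma)>0$.
We first recover which deaths belong together, then how the edges are
joined, and finally where they lie.

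\subsection{Matching the diagrams}
\begin{lemma}[A fitted tree has few false tuples]\label{lem:align}
There is $f=f(k,\gamma)$ such that, for every $m$ and $K$, the following
holds with high probability. Let $v=v(p)$ and $v'\in\cV$. Take any tree with
at most $m$ edges whose vertices are points of $\Sph$. Suppose its $j$th edge
is fitted by $(e_{j,1},\dots,e_{j,k})$, where $j\mapsto e_{j,a}$ is an
injection into the edges of $T_a$ for each $a$. Then
$e_{j,1}=\dots=e_{j,k}$ for all but at most $f$ indices $j$.
\end{lemma}
\begin{proof}
It suffices to treat one abstract tree with $m$ edges. Order its vertices
$y_0,\dots,y_m$ so that edge $j$ joins $y_j$ to an earlier vertex. Call step
$j$ free if the multigraph $(e_{j,a})_a$ has a component disjoint from all
earlier tuples.

Fix $v,v'$ in an $\eta$-net of $\cV$. Sum, over sequences of tuples with at
least $f_0$ free steps, the volume of the placements $(y_0,\dots,y_m)$ that
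they fit. By iteration of Theorem~\ref{thm:extension} with $\delta=1$, this
sum has expectation at most $C(r\eta^2)^mn^{-bf_0}$. If one such fitted tree
exists for some parameters in $\cV$, then thickening it one vertex at a
time gives volume at least $c\eta^2(r\eta^2)^m$ at a net point, with a larger
$K$. The probability of existence is therefore at most
$C\eta^{-6k-2}n^{-bf_0}$. This tends to zero for an integer $f_0$ that
depends only on $k$ and $\gamma$.

We may thus assume that the union of all the $e_{j,a}$ has at most $kf_0$
components. Each has diameter $O(r)$. Put $f=300k(kf_0)^2$, and suppose more
than $f$ tuples are nonconstant. Then there are a time $a$ and $300$ indices
$j$ with $e_{j,1}\ne e_{j,a}$, such that the $e_{j,1}$ lie in one component
and the $e_{j,a}$ lie in one component. By injectivity and the degree bound,
an agent lies in at most $12$ of the sets $e_{j,1}\cup e_{j,a}$. Each set
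meets at most $44$ others, so six of them are pairwise disjoint.

The functions $\beta_a^v$ and $\beta_a^{v'}$ vary by $O(r)$ on a component
and on the fitted tree. By \eqref{eq:fit}, the six ratios
$|e_{j,a}|/|e_{j,1}|$ agree up to a factor $1+O(r)$. We bound the expected
number of such systems of agents. All their members lie within $O(r)$ of
one of two members, which alone gives $O(n^2)$. In each of the last five
sets, the ratio condition confines an agent of $e_{j,a}\setminus e_{j,1}$ to
an annulus of area $O(r^3)$ instead of $O(r^2)$. The expected number is
$O(n^2r^5)=o(1)$, so with high probability there is no such system.
\end{proof}

\subsection{Midpoints and lengths determine the tree}
A matched tuple reveals the length of an edge and, approximately, its
midpoint up to the reflection $\sigma_v$. The next lemma recovers the
directions. Call a planar set \emph{generic} if, after one of its points is
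translated to the origin, the coordinates of the others are algebraically
independent over $\mathbb Q$. The choice of that point does not matter.

\begin{lemma}[Rigidity from midpoints]\label{lem:rigid}
Let $H$ be a forest on a generic set $P\subset\R^2$. Let $H'$ be a tree on
points of the plane that contains a path with three edges. Suppose an
injection $e'\mapsto e$ from the edges of $H'$ to those of $H$ preserves
midpoints and lengths. Then $e'=e$ for every edge of $H'$.
\end{lemma}
\begin{proof}
Take a path $e_1',e_2',e_3'$. Among three edges of a forest, at least two
have an endpoint lying on neither of the others. Reversing the path if
needed, write $e_3=\{u,w\}$ with $w\notin e_1\cup e_2$. Put the origin at an
endpoint of $e_1$, and let $\mathbb F$ be the algebraic closure of the field
generated by the coordinates of $P\setminus\{w\}$.

Both $e_i$ and $e_i'$ are diameters of one circle $C_i$. Genericity gives
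$|e_1|\ne|e_2|$, so $C_1\cap C_2$ is finite. Hence the common vertex of
$e_1'$ and $e_2'$ has coordinates in $\mathbb F$. So does its antipode $x$ on
$C_2$, which is the common vertex of $e_2'$ and $e_3'$. Since $x\in C_3$,
\[
 (x-u)\cdot(x-w)=0.
\]
The coordinates of $w$ are algebraically independent over $\mathbb F$, so
$x=u\in P$.

Now let $x\in P$ be an endpoint of any edge $e'$, with image $\{u,w\}$. The
same equation holds. A generic set has no right angle, so $x\in\{u,w\}$, and
equality of midpoints gives $e'=e$. This propagates through $H'$.
\end{proof}

\subsection{A global inverse bound on typical formations}
\begin{theorem}[Almost all agents are determined]\label{thm:all}
Let $k\ge3$ and $\gamma>\gamma_k$. There are sets $\cG_n\subset(\Sph)^n$ of
probability tending to one, and numbers $\theta_n\to0$, with the following
property. If $p,p'\in\cG_n$ and $\Delta(p,p')\le3n^{-\gamma}$, then there is
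$Q\in\SO$ such that, after relabeling,
\[
 |p_i-Qp_i'|\le n^{1-\gamma}\log n
\]
for all but $\theta_nn$ indices $i$.
\end{theorem}
\begin{proof}
By a diagonal argument, choose $\cG_n$ of probability tending to one so that
every sequence $p\in\cG_n$ has the following properties. Its trees are
unique and $v(p)\in\cV$. Its empirical pictures converge as in
Lemma~\ref{lem:limit}. For each $m$ and $K$, it satisfies the conclusion of
Lemma~\ref{lem:align} for large $n$.

Take any deterministic sequences $p,p'\in\cG_n$ with
$\Delta(p,p')\le3\eps$, defined for infinitely many $n$. It suffices to prove
the conclusion, with $o(n)$ exceptions, along some subsequence. Primes
denote objects belonging to $p'$. Write $B^v=(\beta_2^v,\beta_3^v)$. The
fibers of this map are the sets $\{z,\sigma_vz\}$.

\emph{Step 1: almost every edge has a partner.}
Fix an optimal matching at each time. Call $e\in\bigcap_aT_a$ and
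$e'\in\bigcap_aT_a'$ \emph{partners} if they are matched at all $k$ times.
A $K$-regular edge of $\bigcap_aT_a'$ has deaths of order $r\gg\eps$. It is
never matched to the diagonal, so the matchings assign to it a tuple that
fits it, with a larger $K$.

Split $T_1'$ into edge-disjoint subtrees with between $m$ and $6m$ edges and
a remainder with fewer than $m$. To do so, root the tree and repeatedly
remove the edges below a lowest vertex that has at least $m$ edges below it.
Lemma~\ref{lem:align} applies to each subtree whose edges are $K$-regular and
common to all times. Let $\zeta_K$ be the upper limit of the fraction of
edges lacking one of these two properties, so that $\zeta_K\to0$ as
$K\to\infty$. The fraction of edges without a partner is at most
$f/m+6m\zeta_K+o(1)$. Since $f$ depends on neither $m$ nor $K$, this fraction
tends to zero. The same then holds in $T_1$.

Partners of length $\asymp r$ satisfy
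\begin{equation}\label{eq:partners}
 \frac{|e'|}{|e|}=1+O(\eta),\qquad
 \sum_{z\in e}B^v(z)=\sum_{z'\in e'}B^{v'}(z')+O(\eta).
\end{equation}

\emph{Step 2: partners are joined in the same way.}
Choose a pair of partners $(e,e')$ uniformly, and choose an endpoint of each
uniformly. By the degree bound, the law of each endpoint is at most a
constant times the uniform law on agents. Along a subsequence, the two
pictures converge jointly in law. Each limiting marginal is absolutely
continuous with respect to the law in Lemma~\ref{lem:limit}. Also, in both
trees, the graph distance to the nearest edge without a partner tends to
infinity in probability. By Skorokhod's theorem we may couple these choices
so that all this convergence is almost sure. Fix a sample; constants may
now depend on it.

Let $y,y'\notin Z$ be the limiting base points. By \eqref{eq:partners},
$y'=y$ or $y'=\bar\sigma y$. For large $n$, define a map $\psi$ from a fixed
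neighborhood of $y'$ to a neighborhood of $y$ by
\begin{equation}\label{eq:psi}
 B^v\circ\psi=B^{v'}.
\end{equation}
It converges smoothly to the identity or to $\bar\sigma$, and both are
isometries.

Consider an edge of $T_1'$ at bounded graph distance from $e'$. Its partner
lies near $y$ or near $\bar\sigma y$. In the second case, reflect the partner
by $\sigma_v$, which preserves its length and $B^v$. By \eqref{eq:partners},
\eqref{eq:psi} and Taylor's theorem, the resulting pair and the $\psi$-image
of the edge have midpoints within $O(r^2+\eta)=o(r)$ of each other. The ratio
of their lengths tends to one.

View these pairs in the magnified chart of $p$. In any subsequential limit,
$\psi T_1'$ becomes an isometric copy of $\sT'$. Its edges inject, with
midpoints and lengths preserved, into a forest on $\sP\cup\sP^*$ that has no
edge between $\sP$ and $\sP^*$. This union is almost surely generic, so
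Lemma~\ref{lem:rigid} shows that every edge equals its image. The copy is
connected and contains the limit of $e$, so all its vertices lie in $\sP$.
Comparing asymptotic densities gives $\rho(y')\le\rho(y)$. Exchanging $p$
and $p'$ gives equality, and (A2) forces $y'=y$ almost surely.

These conclusions hold for every subsequential limit. Thus each agent $z'$
at bounded graph distance from $e'$ corresponds to an agent $z$ of $p$ with
$\psi z'=z+o(r)$, and this correspondence takes edges to their partners.

\emph{Step 3: the M\"obius parameters agree.}
Choose $Q\in\SO$ minimizing $|Q(v_2',v_3')-(v_2,v_3)|$. It does not depend on
the sample, and $Q\to I$ because $\bar v_2,\bar v_3$ are independent. Replace
$p'$ by $Qp'$. This preserves \eqref{eq:partners} and the points $\psi z'$.
The vector
\[
 \xi=(v_2'-v_2,\ v_3'-v_3)
\]
now tends to zero and is orthogonal to the rotation orbit of $(v_2,v_3)$.
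Along a subsequence, $\xi=|\xi|(\xi^0+o(1))$ for a unit vector $\xi^0$
orthogonal to the orbit of $(\bar v_2,\bar v_3)$. The implicit function
theorem applied to \eqref{eq:psi} gives
\[
 \psi=\mathrm{id}+|\xi|X+o(|\xi|)\qquad\text{in }C^1\text{ near }y.
\]
Here $X$ is the analytic tangent field, defined off the fixed circle of
$\bar\sigma$, that satisfies
\begin{equation}\label{eq:X}
 \bar v_a\cdot X(z)=\xi_a^0\cdot z+
 \frac{\bar v_a\cdot\xi_a^0}{\sqrt{1+|\bar v_a|^2}}\qquad(a=2,3).
\end{equation}

Let $E_z(d)=d\cdot\nabla_dX(z)$, a quadratic form on the tangent plane.
We claim that $E_z\ne0$ for almost every $z$. Otherwise, by analyticity, $X$
is a Killing field on an open hemisphere, so $X(z)=\omega\times z$ there.
Affine functions that agree on an open subset of the sphere are equal.
Hence \eqref{eq:X} gives $\xi_a^0=\bar v_a\times\omega$ for $a=2,3$. This
makes $\xi^0$ tangent to the rotation orbit, a contradiction. In particular
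$E_y\ne0$ almost surely.

Take a path with five edges from the origin in $\sT'$. It corresponds to a
path $z_0',\dots,z_5'$ from the chosen endpoint in $T_1'$, and to agents
$z_0,\dots,z_5$ of $p$. Put
\[
 u_j=\psi z_j'-z_j=o(r),\qquad d_j=\lim\frac{z_j-z_{j-1}}r.
\]
By \eqref{eq:partners}, consecutive vectors $B^v(\psi z_j')-B^v(z_j)$ sum to
$O(\eta)$. Since $D\bar B(y)$ is invertible,
\[
 u_j=(-1)^ju_0+o(|u_0|)+O(\eta).
\]
Expand $r^{-2}|\psi z_j'-\psi z_{j-1}'|^2$ in two ways. Using the $u_j$, it
equals
\[
 r^{-2}|z_j-z_{j-1}|^2+4(-1)^jd_j\cdot u_0/r+o(|u_0|/r)+O(\eta/r).
\]
Using the expansion of $\psi$ and the first relation in
\eqref{eq:partners}, it equals
\[
 r^{-2}|z_j-z_{j-1}|^2+2|\xi|E_y(d_j)+o(|\xi|)+O(\eta).
\]
Therefore, for $j=1,\dots,5$,
\begin{equation}\label{eq:conic}
 |\xi|E_y(d_j)-2(-1)^jd_j\cdot u_0/r=O(\eta/r)+o(|\xi|+|u_0|/r).
\end{equation}
The normal component of $u_0$ at $y$ is $o(|u_0|)$. Regard the left side as
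a linear system in five unknowns: the quadratic form $|\xi|E_y$ and the
tangential part of $u_0/r$. It is singular only if a conic passes through
the origin and the five points $(-1)^jd_j$. This does not happen, because
$\sP$ is generic. Inverting \eqref{eq:conic} and using $E_y\ne0$, we obtain
\[
 |\xi|+|u_0|/r=O(\eta/r)=O(n\eps).
\]
It follows that $|z_0'-z_0|\le C|\xi|+|u_0|=O(n\eps)$ almost surely.

The chosen endpoint is thus within $n\eps\log n$ of an agent of $p$ with
probability tending to one. All but $o(n)$ agents of $p'$ are chosen with
probability at least $1/(2n)$, so all but $o(n)$ have this property.
Finally $n\eps\log n=o(r)$. By convergence of the pictures, only $o(n)$
agents of $p'$ have another within twice this distance. After discarding
them, the assignment to agents of $p$ is injective and extends to a
relabeling.
\end{proof}

\begin{corollary}[Recovery from perturbed diagrams]\label{cor:estimator}
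For $k\ge3$ and $\gamma>\gamma_k$ there is an estimator with the following
property. With high probability over $p$, from any $k$ diagrams within
bottleneck distance $n^{-\gamma}$ of the true ones, it returns a formation
that matches all but $o(n)$ agents within $n^{1-\gamma}\log n$, after one
rotation and a relabeling.
\end{corollary}
\begin{proof}
The death vectors lie in a bounded set, so $\cG_n$ has a finite subset that
is $\eps$-dense for $\Delta$. Return its first member whose diagrams are
within $2\eps$ of the input. If $p\in\cG_n$, such a member $p'$ exists and
$\Delta(p,p')\le3\eps$. Apply Theorem~\ref{thm:all}.
\end{proof}

Rounding is one of the perturbations allowed here, so
Corollary~\ref{cor:estimator} and Theorem~\ref{thm:nothing} give matching
exponents for the same problem.

\section{Discussion and limitations}\label{sec:discussion}
\paragraph{Two snapshots and three.}
There is no conflict between Corollary~\ref{cor:lip} and the local inverse
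of \cite{bailey}. Two snapshots supply about two numbers for each agent,
which is enough once the tree and the correspondence are known. Almost no
redundancy is left to select that structure. A third snapshot supplies one
check for each edge, and logarithmically many digits then suffice.

\paragraph{The role of the density.}
The known density fixes the large-scale shape of the swarm, and the task is
to find the individual agents. Giving $\rho$ to the observer strengthens the
impossibility theorem. For recovery it is a real assumption: it places $v$
near $\bar v$, and its asymmetry resolves reflections. The uniform density
has $\bar v=0$ and violates (A1). Axially symmetric densities violate (A1)
when $k\ge3$. We claim no threshold in these cases.

\paragraph{What is not proved.}
The recovery theorem allows $o(n)$ exceptional agents, so it does not give
the same bound for $\df$, and its accuracy $n^{1-\gamma}\log n$ is not
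claimed to be optimal. The estimator is an exhaustive search. We do not
treat $\gamma=\gamma_k$, and we do not decide whether a constant multiple of
$n\log n$ digits suffices for two snapshots.

\begin{thebibliography}{99}
\bibitem{bailey} M.~M. Bailey.
Quotient geometry and persistence-stable metrics for swarm configurations.
arXiv:2603.18041, version dated 13 October 2026.

\bibitem{beers} D.~Beers, H.~A. Harrington, J.~Leygonie, U.~Lim, and L.~Theran.
Fibers of point cloud persistence. arXiv:2411.08201.

\bibitem{pineda} S.~Pineda Montoya, E.~Gallego Gonz\'alez, J.~Porras Barrera,
and J.~H. R\'ua Mu\~noz.
When does persistence determine a diffusing signal? A Morse criterion, twin
images, and finite sampling. arXiv:2612.02075.

\bibitem{gtt} S.~J. Gortler, L.~Theran, and D.~P. Thurston.
Generic unlabeled global rigidity. arXiv:1806.08688.

\bibitem{cgt} R.~Connelly, S.~J. Gortler, and L.~Theran.
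Reconstruction in one dimension from unlabeled Euclidean lengths.
arXiv:2007.06550.

\bibitem{echo} I.~Dokmani\'c, R.~Parhizkar, A.~Walther, Y.~M. Lu, and
M.~Vetterli. Acoustic echoes reveal room shape.
\emph{Proc. Natl. Acad. Sci. USA} 110 (2013), 12186--12191.

\bibitem{mms} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz.
Phase oscillators with global sinusoidal coupling evolve by M\"obius group
action. arXiv:0904.1680.

\bibitem{tanaka} T.~Tanaka.
Solvable model of the collective motion of heterogeneous particles
interacting on a sphere. arXiv:1401.3109.

\bibitem{lms} M.~Lipton, R.~Mirollo, and S.~H. Strogatz.
The Kuramoto model on a sphere: Explaining its low-dimensional dynamics with
group theory and hyperbolic geometry. arXiv:1907.07150.

\bibitem{as} D.~Aldous and J.~M. Steele.
Asymptotics for Euclidean minimal spanning trees on random points.
\emph{Probab. Theory Related Fields} 92 (1992), 247--258.

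\bibitem{alex95} K.~S. Alexander.
Percolation and minimal spanning forests in infinite graphs.
\emph{Ann. Probab.} 23 (1995), 87--104.

\bibitem{alex96} K.~S. Alexander.
The RSW theorem for continuum percolation and the CLT for Euclidean minimal
spanning trees. \emph{Ann. Appl. Probab.} 6 (1996), 466--494.

\bibitem{gallager} R.~G. Gallager.
\emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{rxz} G.~Reeves, J.~Xu, and I.~Zadik.
The all-or-nothing phenomenon in sparse linear regression.
In \emph{Conference on Learning Theory}, 2019.
\end{thebibliography}
\end{document}
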